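\documentclass[11pt]{amsart}
\usepackage[hmargin=0.9in,height=8.8in]{geometry}
\usepackage{amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\id}{\mathrm{id}}

\title{Does a Delay in Dividend Payments Make a Firm Safer?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We ask whether a mandatory delay between the declaration and the payment of dividends protects a firm from ruin once its shareholders have re-optimized. Dividends are non-negative, carry a fixed cost and are discounted at rate $\alpha$. Cash follows a Brownian motion or an Ornstein--Uhlenbeck process with drift $\mu_0-\rho x$, where $\mu_0>0$ and $\alpha+\rho>0$. Suppose that the best threshold strategy has a target $a$ and a trigger $b$ with $0<a<b$. This holds for all short delays if the undelayed firm keeps a positive buffer. We prove that the delay then strictly \emph{shortens} the expected life of a firm that starts at or below $b$. It also lowers the value of a perpetuity paid until ruin, at every discount rate $s\in[0,\alpha+\rho]$. The bound is sharp: for $s>\alpha+\rho$ a short delay raises this value. For non-degenerate diffusions with smooth bounded coefficients, whose drift is positive at zero and has slope below $\alpha$, we treat a small cost followed by a short delay. There the effect has the sign of the second derivative of the drift at the frictionless barrier, provided this is not zero.
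\end{abstract}

\maketitle

\section{Introduction}

In this paper we study how an implementation delay changes the time of ruin of a firm that pays dividends optimally. The model is that of Bayraktar and Egami \cite{BE}. A dividend has to be declared $\Delta$ units of time before it is paid, its size is chosen on the payment date, each payment costs a fixed fee, and the firm may be ruined while a payment is pending. The delay is attributed there to regulation and to approval by owners and debt holders. It is natural to ask whether regulators and debt holders gain anything from it. The delay keeps cash inside the firm for longer. On the other hand, in the Brownian example of \cite{BE} the shareholders respond by lowering both the level $b$ at which they declare and the level $a$ down to which they pay.

We show that the response outweighs the direct effect when the cash process has constant volatility and drift $\mu_0-\rho x$ with $\mu_0>0$. Let $\alpha$ be the shareholders' discount rate, and assume $\gamma\triangleq\alpha+\rho>0$. Suppose that the undelayed firm keeps a positive buffer and that the best thresholds under delay satisfy $0<a<b$. Then for initial cash in $(0,b]$ the delay strictly lowers
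\[
\E\int_0^{\tau}e^{-st}\,dt\qquad\text{for every } s\in[0,\gamma],
\]
where $\tau$ is the time of ruin. It also makes the exponential tail of $\tau$ strictly thinner (Proposition~\ref{prop:main}). This result is not asymptotic in the delay or in the fee. At $s=\gamma$ the inequality extends to the optimum over all strategies, as long as a firm that is close to ruin waits and values a unit of cash at more than one (Proposition~\ref{prop:general}). Both sets of hypotheses hold for all short delays. For $s>\gamma$ a short delay has the opposite effect. Affine drift is a borderline case: for small frictions a short delay is harmful if the drift has negative second derivative at the frictionless barrier, and protective if it has positive second derivative there (Proposition~\ref{prop:short}).

The rate $\gamma$ appears for the following reason. A small amount of extra cash, if it is never paid out, is multiplied by $e^{-\rho\tau}$ by the time of ruin. Without delay the value function $v$ therefore satisfies $v'(x)/v'(0)=\E^x[e^{-\gamma\tau}]$. Below the trigger a delay only multiplies $v$ by a constant, so the left side does not change. The shareholders would thus offset the delay exactly, were it not for ruin during the waiting period. We determine the sign of this correction by total positivity. We then pass from $\gamma$ to other rates by a maximum principle in which the marginal value of cash is the independent variable.

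The undelayed problem is solved in \cite{JS,CSZ,Paulsen07}. Work on control with delay, such as \cite{AK,BE07,BP,DW,OS,PK} and recently \cite{HH}, is mainly concerned with the value function and with the existence and form of optimal controls. The Laplace transform of the ruin time under undelayed barrier strategies is computed in \cite{GS,CGY}. Payout restrictions that depend on the level of the reserve are studied in \cite{Paulsen03}, and in \cite{AWZ} together with the lifetime of the firm. We know of no earlier theorem that compares the ruin times of optimally managed firms with and without an implementation delay. The idea that agents offset safety regulation is due to Peltzman \cite{Peltzman}. Differentiating a value function by shifting paths is familiar from singular control \cite{KS}; see \cite{DE} for a representation of the marginal value in a dividend problem.

Section 2 describes the model. Section 3 gives formulas for the value function and its derivative. The comparison of ruin times is proved in Section 4, and short delays are treated in Section 5. Section 6 contains a numerical example.

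\section{Statement of the Problem}

The uncontrolled cash process is $dX^0_t=\mu(X^0_t)\,dt+\sigma(X^0_t)\,dW_t$. We denote its generator by $\A$ and its hitting time of $y$ by $\tau_y$. Fix $\alpha>0$. Our main model is
\begin{equation}\tag{I}\label{I}
\mu(x)=\mu_0-\rho x,\qquad \sigma>0\text{ constant},\qquad \mu_0>0,\qquad\gamma\triangleq\alpha+\rho>0 .
\end{equation}
It covers Brownian motion with drift ($\rho=0$), mean reversion to a positive level ($\rho>0$) and cash that earns interest ($\rho<0$). For comparison we also consider
\begin{equation}\tag{II}\label{II}
\mu,\ \sigma\text{ and all their derivatives are bounded},\qquad \inf\sigma>0,\qquad \mu(0)>0,\qquad\sup\mu'<\alpha .
\end{equation}
Sections 3.3, 4.1 and 4.2 concern Model \eqref{I} only.

A strategy $\nu$ consists of declaration times $T_i\in[0,\infty]$ and amounts $\xi_i$. The $T_i$ are stopping times with $T_{i+1}\ge T_i+\Delta$, and $\xi_i\in[0,X_{(T_i+\Delta)-}]$ is chosen at time $T_i+\Delta$. The controlled process $X$ jumps down by $\xi_i$ at that time and otherwise moves like $X^0$. Let $\tau\triangleq\inf\{t:X_t=0\}$. With a fee $\lambda>0$, the shareholders' problem is
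\[
v(x)\triangleq\sup_\nu J^\nu(x),\qquad J^\nu(x)\triangleq\E^x\Big[\sum_{T_i+\Delta\le\tau}e^{-\alpha(T_i+\Delta)}(\xi_i-\lambda)\Big].
\]
The formulas of \cite{BE} reset the reserve to the target even when it has fallen below it. We require $\xi_i\ge0$, so that the delayed firm has no source of capital that the undelayed firm lacks.

We measure the safety of the firm by
\[
L_s^\nu(x)\triangleq\E^x\int_0^\tau e^{-st}\,dt,\qquad s\ge0 .
\]
This is the value, at discount rate $s$, of a unit coupon received until ruin. Thus $L_0^\nu$ is the expected lifetime, and $1-sL^\nu_s(x)=\E^x[e^{-s\tau}]$ for $s>0$.

For real $s$, let $\psi_s$ solve $(\A-s)\psi_s=0$ with $\psi_s(0)=0$ and $\psi_s'(0)=1$. If $s\geq 0$, then $\psi_s'>0$ on $[0,\infty)$. Put
\[
\psi\triangleq\psi_\alpha,\qquad Z\triangleq\psi',\qquad q\triangleq\alpha-\mu',\qquad P_tf(x)\triangleq e^{-\alpha t}\,\E^x[f(X^0_t);\tau_0>t].
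\]
In Model \eqref{I}, solutions of $(\A-s)f=\text{const}$ and their derivatives are $O(e^{cx^2})$ for every $c>\rho^+/\sigma^2$. The variable $\sup_{t\le T}X^0_t$ has Gaussian tails with variance parameter $\sigma^2\int_0^Te^{-2\rho t}dt$, which is less than $\sigma^2/(2\rho^+)$. In Model \eqref{II} these solutions grow at most exponentially. In both models Dynkin's formula therefore applies to them at bounded stopping times. In particular $P_t\psi=\psi$.

Differentiating the equation for $\psi$ gives
\begin{equation}\label{eq:Z}
\tfrac12\sigma^2Z''+(\mu+\sigma\sigma')Z'=qZ,\qquad Z(0)=1,\qquad Z'(0)<0 .
\end{equation}
In Model \eqref{I} this reads $\A Z=\gamma Z$. By \eqref{eq:Z}, $Z''>0$ wherever $Z'=0$. Moreover $Z$ is unbounded, since otherwise $\psi(x)=P_t\psi(x)\le Ce^{-\alpha t}\E^x[X^0_{t\wedge\tau_0}]\to0$ as $t\to\infty$. Hence $Z$ decreases strictly to a minimum $z_*=Z(m)>0$ and then increases strictly to infinity. The point $m$ is the classical optimal barrier when there are no frictions. We denote the two inverse branches of $Z$ by
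\[
l:[z_*,1]\to[0,m],\qquad r:[z_*,\infty)\to[m,\infty).
\]

Let $G(\beta)\triangleq\int_0^\infty(1-\beta Z(y))^+dy$. \emph{We assume throughout that $\lambda<G(1)$.} Then $G(\beta_0)=\lambda$ for a unique $\beta_0>1$, and we set
\[
z_0\triangleq1/\beta_0,\qquad a_0\triangleq l(z_0)>0,\qquad b_0\triangleq r(z_0).
\]
When $\Delta=0$, it is optimal to pay down to $a_0$ whenever $X\ge b_0$. The value function $v_0$ equals $\beta_0\psi$ on $[0,b_0]$ and has slope one beyond $b_0$; see \cite{JS,CSZ,Paulsen07}. Our assumption on $\lambda$ says that this firm keeps a positive buffer. We call this undelayed strategy $\nu^0$, and write $L^0_s$ for its safety.

\begin{remark}\label{rem:neutral}
In Model \eqref{I}, $Z$ solves $(\A-\gamma)Z=0$ with $Z(0)=1$ and $Z(a_0)=Z(b_0)$. By optional stopping, $\E^x[e^{-\gamma\tau}]=Z(x\wedge b_0)$ under $\nu^0$. Below the trigger this does not depend on the fee.
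\end{remark}

\section{Characterization of the Value Function and Its Derivative}

\subsection{Threshold Strategies}
For $0<a\le b$, let $\nu(a,b)$ be the strategy that declares whenever $X\ge b$ and no payment is pending, and pays $(X-a)^+$ on the payment date. Define
\[
Kf\triangleq\E^b\big[f(X^0_\Delta)-f(X^0_\Delta\wedge a);\ \tau_0>\Delta\big].
\]
For $\Delta=0$ we take $a<b$, and then $Kf=f(b)-f(a)$.

\begin{lemma}\label{lem:renewal}
Let $s\ge0$, and let $V$ be any solution of $(\A-s)V=1$ with $V(0)=0$. On $[0,b]$,
\begin{gather}
J^{\nu(a,b)}=\beta(a,b)\,\psi,\qquad \beta(a,b)\triangleq\frac{K\id-\lambda\,\p^b(\tau_0>\Delta)}{K\psi},\label{eq:beta}\\
L_s^{\nu(a,b)}=-V+\frac{KV}{K\psi_s}\,\psi_s .\label{eq:L}
\end{gather}
\end{lemma}

\begin{proof}
Each cycle that starts at $b$ has finite mean length and ends in ruin with a fixed positive probability, so $L_s^{\nu(a,b)}$ is finite. On $[0,b]$ it agrees with $f=-V+c\psi_s$ for some constant $c$. The Markov property gives
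\[
f(b)=\E^b\int_0^{\Delta\wedge\tau_0}e^{-st}dt+e^{-s\Delta}\,\E^b[f(X^0_\Delta\wedge a);\tau_0>\Delta].
\]
Dynkin's formula gives the same identity with $X_\Delta^0$ in place of $X_\Delta^0\wedge a$. Hence $Kf=0$, which is \eqref{eq:L}. The same argument, with $P_\Delta\psi=\psi$, gives \eqref{eq:beta}.
\end{proof}

Let $\Delta>0$. The expression defining $\beta(a,b)$ is continuously differentiable on $(0,\infty)^2$. We call $(a,b)$ a \emph{critical pair} if $0<a\le b$ and $\nabla\beta(a,b)=0$. In particular, a pair with $0<a<b$ that is optimal among threshold strategies, even locally, is critical. Write $\beta=\beta(a,b)$ and
\begin{equation}\label{eq:D}
D(y)\triangleq(y-a)^+-\lambda+\beta\psi(y\wedge a)-\beta\psi(y)=-\lambda+\int_a^{y\vee a}(1-\beta Z(u))\,du .
\end{equation}
The definition of $\beta$ is equivalent to $P_\Delta D(b)=0$. By implicit differentiation, a critical pair satisfies
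\begin{equation}\label{eq:foc}
\beta Z(a)=1,\qquad P_\Delta D(b)=0,\qquad (P_\Delta D)'(b)=0 .
\end{equation}
The last equation is the smooth fit condition of \cite{BE}.

\subsection{Arbitrary Strategies}\label{sec:bellman}
Let $\Delta>0$ and $Mf(y)\triangleq y-\lambda+\max_{0\le u\le y}(f(u)-u)$. The dynamic programming equation is
\begin{equation}\label{eq:bellman}
v(x)=\sup_\theta\E^x\big[e^{-\alpha\theta}w(X^0_\theta);\ \theta<\tau_0\big],\qquad w\triangleq P_\Delta Mv,
\end{equation}
where $\theta$ ranges over stopping times. Let $\Gamma\triangleq\{x>0:v(x)=w(x)\}$, and let $\pi(y)$ be the smallest maximizer of $v-\id$ on $[0,y]$. Let $\nu^*$ be the strategy that declares whenever $X\in\Gamma$ and no payment is pending, and pays from $y$ down to $\pi(y)$. This strategy is optimal. We write $L_s^*$ for its safety.

We recall the standard argument. For $c>0$ the function $cx+C$ is $\alpha$-superharmonic when $C\geq c\mu(0)/\alpha$. So the right side of \eqref{eq:bellman} preserves the class of continuous $f$ with $f(0)=0$ and $0\le f\le \id+\mu(0)/\alpha$. On this class $Mf-\id$ is bounded, and the map contracts uniform distances by the factor $e^{-\alpha\Delta}$. Hence it has a fixed point, which we provisionally call $v$. Then $w(x)=cx+O(1)$, with $c=e^{-\gamma\Delta}$ in Model \eqref{I} and $c=e^{-\alpha\Delta}$ in Model \eqref{II}. It follows that $v(x)\le cx+C$, so $\pi$ is bounded. Since $w/\psi\to0$ at infinity, the entrance time of $\Gamma$ attains the supremum in \eqref{eq:bellman} \cite[Section 5]{DK}. Iterating \eqref{eq:bellman} gives $v\ge J^\nu$ for all $\nu$. Along $\nu^*$ there is equality at every step, and the remainder after $n$ payments is $O(e^{-n\alpha\Delta})$. Thus the fixed point is the value function and equals $J^{\nu^*}$.

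Since $w\to\infty$, the set $\Gamma$ is unbounded. Also $v\in C^1(0,\infty)$, with $v'=w'$ on $\Gamma$. Indeed, the transformation of \cite{DK} makes $v$ concave, and linear off $\Gamma$, and a concave function is differentiable wherever it touches a differentiable minorant.

\subsection{The Marginal Value of Cash While a Payment Is Pending}
We now work in Model \eqref{I}. Put $\varpi(x)\triangleq\exp\int_0^x2\mu(u)\sigma^{-2}du$, so that $(\varpi f')'=2\sigma^{-2}\varpi\,\A f$.

\begin{lemma}\label{lem:derivative}
Let $f$ be the sum of a Lipschitz function on $[0,\infty)$ and a multiple of $\psi$. For $x>0$,
\begin{equation}\label{eq:derivative}
(P_\Delta f)'(x)=e^{-\gamma\Delta}\,\E^x[f'(X^0_\Delta);\tau_0>\Delta]+\E^x\big[e^{-\gamma\tau_0}(P_{\Delta-\tau_0}f)'(0);\tau_0<\Delta\big].
\end{equation}
\end{lemma}

\begin{proof}
For $f=\psi$ this is Dynkin's formula for $Z$. Let $f$ be Lipschitz. The path started at $x+\varepsilon$ is $X^0_t+\varepsilon e^{-\rho t}$. By the strong Markov property,
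\begin{align*}
P_\Delta f(x+\varepsilon)-P_\Delta f(x)={}&e^{-\alpha\Delta}\,\E^x\big[f(X^0_\Delta+\varepsilon e^{-\rho\Delta})-f(X^0_\Delta);\tau_0>\Delta\big]\\
&+\E^x\big[e^{-\alpha\tau_0}P_{\Delta-\tau_0}f(\varepsilon e^{-\rho\tau_0});\tau_0<\Delta\big].
\end{align*}
Comparison with a Brownian motion with constant drift, up to the exit from $[0,2]$, gives $\p^y(\tau_0>t)\le Cy/\sqrt t$ for $y\le1$ and $t\le\Delta$. Since $|f|\le C(1+\psi)$, a bound of the same form holds for $|P_tf(y)|$. The density of $\tau_0$ under $\p^x$ is bounded near $\Delta$. We may therefore divide by $\varepsilon$ and use dominated convergence.
\end{proof}

The last term in \eqref{eq:derivative} accounts for ruin during the waiting period. The next lemma shows that smooth fit determines its sign. We use two classical facts. The transition density $p_t(x,y)$ of a one-dimensional diffusion killed at zero is totally positive \cite{KM}. Integration against a totally positive kernel does not increase the number of sign changes of a function \cite[Chapter 5, Theorem 3.1]{Karlin}.

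\begin{lemma}\label{lem:sign}
Let $D=f-\beta\psi$, where $\beta>0$ and $f$ is Lipschitz with $f(0)<0$. Suppose that $\{D>0\}$ is an interval, and that $P_\Delta D(b)=(P_\Delta D)'(b)=0$ for some $b>0$. Then
\[
\E^x\big[e^{-\gamma\tau_0}(P_{\Delta-\tau_0}D)'(0);\tau_0<\Delta\big]<0\qquad\text{for all }x>0 .
\]
\end{lemma}

\begin{proof}
We first show that $(P_tD)'(0)\le0$ for $0<t<\Delta$. Suppose that this fails for some $t$, and put $F=P_tD$ and $u=\Delta-t$. Then $F$ is positive near zero. It is negative near infinity, because $P_tf$ grows at most linearly and $\psi$ grows faster. Since $D$ changes sign at most twice, $F$ changes sign exactly once, say at $y_0$.

By total positivity, $\zeta(y)\triangleq\partial_x\log p_u(x,y)|_{x=b}$ is non-decreasing. Interior parabolic estimates allow us to differentiate under the integral sign. Since $P_uF=P_\Delta D$, we obtain
\[
0=(P_uF)'(b)-\zeta(y_0)P_uF(b)=e^{-\alpha u}\int_0^\infty p_u(b,y)F(y)\big(\zeta(y)-\zeta(y_0)\big)\,dy .
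\]
The integrand is non-positive, so it vanishes. Hence $\zeta=\zeta(y_0)$ near zero and near infinity, and so $\zeta$ is constant. It follows that $Q\triangleq P_u1$ and $\psi=P_u\psi$ have the same logarithmic derivative at $b$. But $\varpi(\psi Q'-\psi'Q)$ vanishes at zero and has derivative $2\sigma^{-2}\varpi\psi\,\partial_uP_u1<0$. This is a contradiction.

Next, $f\le f(0)+C\psi$, so $(P_tD)'(0)\le f(0)(P_t1)'(0)+C$. The Wronskian computation above shows that $P_t1/\psi$ is decreasing. Hence $(P_t1)'(0)\ge P_t1(y)/\psi(y)$ for every $y>0$, and so $(P_t1)'(0)\to\infty$ as $t\downarrow0$. Thus $(P_tD)'(0)<0$ for small $t$. Since the law of $\tau_0$ charges every interval, the lemma follows.
\end{proof}

\section{The Effect of the Delay on the Time of Ruin}

\subsection{Optimal Threshold Strategies}
The following is our main result.

\begin{proposition}\label{prop:main}
In Model \eqref{I}, let $\Delta>0$ and let $(a,b)$ be a critical pair. Then $a<a_0$, and the following hold.
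\begin{enumerate}
\item[(i)] $L_s^{\nu(a,b)}(x)<L^0_s(x)$ for all $x\in(0,b]$ and $s\in[0,\gamma]$. In particular, for these $x$ the delay strictly shortens the expected lifetime.
\item[(ii)] There are $0<\kappa_0<\kappa_1$ such that, for every $x>0$, we have $\E^x[e^{\kappa_0\tau}]=\infty$ under $\nu^0$ and $\E^x[e^{\kappa_1\tau}]<\infty$ under $\nu(a,b)$.
\end{enumerate}
\end{proposition}

Lemmas \ref{lem:derivative} and \ref{lem:sign} will give the case $s=\gamma$. We need two more lemmas to reach the other rates. The first says that $Z$ is steeper on its left branch. Put $u_l(z)\triangleq-Z'(l(z))$ and $u_r(z)\triangleq Z'(r(z))$.

\begin{lemma}\label{lem:steep}
We have $u_l>u_r$ on $(z_*,1)$.
\end{lemma}

\begin{proof}
We claim that $\mu(l(z))+\mu(r(z))>0$. This is clear if $\rho\le0$. Let $\rho>0$ and $\bar x=\mu_0/\rho$. Since $\mu(m)Z(m)=\alpha\psi(m)>0$, we have $m<\bar x$. The function $Z(y)-Z(2\bar x-y)$ solves $(\A-\gamma)f=0$ and vanishes at $\bar x$ with positive derivative. So it is positive on $(\bar x,2\bar x]$. Taking $y=2\bar x-l(z)$ gives $Z(2\bar x-l(z))>z$. Hence $r(z)<2\bar x-l(z)$, which is the claim.

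From $\A Z=\gamma Z$ we get
\[
\frac{\sigma^2}{4}\,\frac{d}{dz}(u_l^2-u_r^2)=\mu(l)\,u_l+\mu(r)\,u_r .
\]
The function $u_l^2-u_r^2$ vanishes at $z_*$, and it is positive just after $z_*$ because $\mu(m)>0$. At a first later zero its derivative would be positive by the claim, which is impossible.
\end{proof}

\begin{lemma}\label{lem:geometry}
Let $s\ne\gamma$ be real and $\eta\triangleq\operatorname{sign}(\gamma-s)$. Let $z_1\in(z_*,1)$, $l_1=l(z_1)$ and $r_1=r(z_1)$. Suppose that $(\A-s)V$ is constant, that $V(l_1)=V(r_1)$, and that $U\triangleq\A V>0$ on $[l_1,r_1]$. Let $y_1\in(r_1,\infty]$ be the first zero of $V'$ after $r_1$, and put
\[
\Phi\triangleq V\circ r,\qquad g\triangleq V\circ l-V\circ r .
\]
Then $y_1=\infty$ if $s\ge0$, and
\begin{equation}\label{eq:geometry}
\eta\Phi''<0\ \text{ on }(z_*,Z(y_1)),\qquad \eta g<0\ \text{ on }(z_*,z_1).
\end{equation}
If $s<\gamma$, then $V'>0$ on $(m,y_1)$ and, with $c=\Phi'(z_1)>0$,
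\begin{equation}\label{eq:tangent}
V(y)-V(l_1)\le c\,\big(Z(y)-Z(l_1)\big),\qquad l_1\le y<y_1 .
\end{equation}
\end{lemma}

\begin{proof}
The function $\varpi V'$ increases strictly on $[l_1,r_1]$. So $V'$ has a single zero $n$ in $[l_1,y_1)$, with $n\in(l_1,r_1)$ and $V''(n)>0$. If $s\ge0$, then $U=sV+\text{const}$ stays positive on $[r_1,y_1)$. Then $\varpi V'$ keeps increasing, and $y_1=\infty$.

Let $\mathcal W\triangleq\varpi\,(V''Z'-V'Z'')$. On either branch, the second derivative of $V$ with respect to $z$ is $\mathcal W/(\varpi Z'^3)$. Since $\A V'=(s+\rho)V'$ and $\A Z'=(\gamma+\rho)Z'$,
\[
\eta\,\mathcal W'=-2\sigma^{-2}\,|\gamma-s|\,\varpi\,V'Z' .
\]
So on $[l_1,y_1)$ the function $\eta\mathcal W$ is monotone between $m$ and $n$, and strictly decreasing elsewhere. Both $\mathcal W(m)$ and $\mathcal W(n)$ have the sign of $n-m$. This leaves two cases.
\begin{enumerate}
\item[(A)] $\eta(n-m)\le0$. Then $\eta\mathcal W<0$ on $(m,y_1)$, so $\eta\Phi''<0$ on $(z_*,Z(y_1))$.
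\item[(B)] $\eta(n-m)>0$. Then $\eta\mathcal W>0$ on $[l_1,m)$, so $\eta(V\circ l)''<0$ on $(z_*,z_1)$.
\end{enumerate}

In the variable $z$, the operator $\A-s$ becomes $\mathcal L_j=\frac12\sigma^2u_j^2\,\partial_z^2+\gamma z\,\partial_z-s$ on the branch $j\in\{l,r\}$. Subtracting the equations for $V\circ l$ and $V\circ r$ gives
\[
\mathcal L_lg=-\tfrac12\sigma^2(u_l^2-u_r^2)\,\Phi'',\qquad \mathcal L_rg=-\tfrac12\sigma^2(u_l^2-u_r^2)\,(V\circ l)'' .
\]
By Lemma~\ref{lem:steep}, $\mathcal L_j(\eta g)>0$ on $(z_*,z_1)$, with $j=l$ in case (A) and $j=r$ in case (B). The function $U\circ j$ is positive on $[z_*,z_1]$ and is annihilated by $\mathcal L_j$. Hence $\eta g/(U\circ j)$ has no interior local maximum. It vanishes at $z_*$ and at $z_1$, so $\eta g<0$ on $(z_*,z_1)$ in both cases.

In case (B), however, $\eta V'(m)<0$. Then $\eta g(z)=-\eta\int_{l(z)}^{r(z)}V'>0$ for $z$ close to $z_*$. So case (A) holds, and \eqref{eq:geometry} is proved.

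If $s<\gamma$, case (A) says that $n\le m$, so $V'>0$ on $(m,y_1)$. Since $g\le0$ on $[z_*,z_1]$, we have $V(y)\le\Phi(Z(y))$ on $[l_1,y_1)$. The concave function $\Phi$ lies below its tangent at $z_1$, and $\Phi(z_1)=V(l_1)$. This gives \eqref{eq:tangent}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:main}}]
Let $D$ be given by \eqref{eq:D}. Since $P_\Delta D(b)=0$ and $D(0)<0$, the function $D$ is positive somewhere. Together with $\beta Z(a)=1$, this forces $a<m$ and $G(\beta)>\lambda$. Hence $1<\beta<\beta_0$. Put $z_1=1/\beta\in(z_0,1)$ and $a'=r(z_1)$. Then
\[
a=l(z_1)<a_0<b_0<a' .
\]
The function $D$ is constant on $[0,a]$, increasing on $[a,a']$ and decreasing afterwards. So Lemma~\ref{lem:sign} applies. Since $D'(y)=-\beta\,(Z(y)-Z(y\wedge a))$, equations \eqref{eq:foc} and \eqref{eq:derivative} give
\begin{equation}\label{eq:KZ}
\beta e^{-\gamma\Delta}KZ=\E^b\big[e^{-\gamma\tau_0}(P_{\Delta-\tau_0}D)'(0);\tau_0<\Delta\big]<0 .
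\end{equation}
We compare both firms with an undelayed firm that uses the thresholds $(a,a')$.

(i) Let $V$ solve $(\A-s)V=1$ with $V(0)=0$ and $V(a)=V(a')$. It exists because $\psi_s$ is strictly increasing. By \eqref{eq:L} with $\Delta=0$, the safety of the intermediate firm is $-V$ on $[0,a']$. So $\A V=1+sV>0$ there. For some $c>0$ we have
\[
V(y)-V(a)\le c\,(Z(y)-Z(a))\ \text{ for }y\ge a,\qquad V(a_0)\le V(b_0),\qquad V'>0\ \text{ on }(m,\infty).
\]
For $s<\gamma$ these facts follow from Lemma~\ref{lem:geometry}. For $s=\gamma$ they hold because $V=(Z-1)/\gamma$.

The first fact and \eqref{eq:KZ} give $KV\le cKZ<0$. By \eqref{eq:L}, $L_s^{\nu(a,b)}<-V$ on $(0,b]$. The second fact and \eqref{eq:L} for $\nu^0$ give $L_s^0\ge-V$ on $[0,b_0]$. For $x>b_0$, the third gives $L_s^0(x)=L_s^0(b_0)\ge-V(b_0)\ge-V(x)$. This proves (i).

(ii) We recall the following facts from Sturm--Liouville theory. The function $\psi_{-\kappa}$ is positive on $(0,y]$ exactly when $\kappa$ is below the first Dirichlet eigenvalue of $-\A$ on $(0,y)$. In that case $\E^x[e^{\kappa(\tau_0\wedge\tau_y)}]$ is bounded in $x\in[0,y]$, and
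\begin{equation}\label{eq:expo}
\E^x[e^{\kappa\tau_y};\tau_y<\tau_0]=\psi_{-\kappa}(x)/\psi_{-\kappa}(y).
\end{equation}
For $i=0,1$, the difference $\psi_{-\kappa}(r(z_i))-\psi_{-\kappa}(l(z_i))$ is positive at $\kappa=0$ and negative at the first Dirichlet eigenvalue of $(0,r(z_i))$. Let $\kappa_i>0$ be its first zero.

Put $\phi=\psi_{-\kappa_1}$, which is positive on $(0,a']$. Lemma~\ref{lem:geometry} applies to $V=-\phi$ with $s=-\kappa_1$. It gives $g(z_0)<0$, that is, $\phi(b_0)<\phi(a_0)$. Hence $\kappa_0<\kappa_1$.

By \eqref{eq:expo}, $\E^{a_0}[e^{\kappa_0\tau_{b_0}};\tau_{b_0}<\tau_0]=1$. Under $\nu^0$, ruin after exactly $j$ payments therefore contributes the same positive amount to $\E^x[e^{\kappa_0\tau}]$ for every $j\ge1$. So this expectation is infinite.

For the delayed firm, put $\bar\phi(y)=\phi(y\wedge y_1)$. If $y_1<\infty$, then $\phi'(y_1)=0$ and $\phi''(y_1)\ge0$, so $\phi(y_1)\le0$. In either case $\bar\phi$ is $C^1$ and piecewise $C^2$, and $(\A+\kappa_1)\bar\phi\le0$. Since $Z$ increases beyond $y_1$, inequality \eqref{eq:tangent} holds for $-\bar\phi$ on all of $[a,\infty)$. Thus $K\bar\phi\ge-cKZ>0$, and
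\[
\bar\phi(b)\ge e^{\kappa_1\Delta}\,\E^b[\bar\phi(X^0_\Delta);\tau_0>\Delta]>e^{\kappa_1\Delta}\,\E^b[\phi(X^0_\Delta\wedge a);\tau_0>\Delta]>0 .
\]
The function $\bar\phi$ is non-increasing beyond $a'$ and non-positive from $y_1$ on. Hence $b<y_1$ and $\phi>0$ on $(0,b]$. By \eqref{eq:expo}, the last display says that $\E^b[e^{\kappa_1T_2};T_2<\tau]<1$ under $\nu(a,b)$, where $T_1=0$. The time before the first declaration at level $b$ and the final incomplete cycle have finite exponential moments of order $\kappa_1$. Summing a geometric series gives $\E^x[e^{\kappa_1\tau}]<\infty$.
\end{proof}

\begin{remark}
If $\rho\ge0$, part (i) includes $s=\alpha$. The delay then increases $\E^x[e^{-\alpha\tau}]$ for $x\le b$. This is the quantity to which the bankruptcy penalty of \cite{BE} is proportional.
\end{remark}

\subsection{The Optimum over All Strategies}
At the rate $\gamma$ we do not need the optimal strategy to be of threshold type. In particular, the firm may declare a new dividend as soon as it has paid the previous one.

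\begin{proposition}\label{prop:general}
In Model \eqref{I}, let $\Delta>0$ and $b\triangleq\inf\Gamma$. If $b>0$ and $v'(0)>1$, then $L^*_\gamma(x)<L^0_\gamma(x)$ for all $x\in(0,b]$.
\end{proposition}

\begin{proof}
We have $v=\beta\psi$ on $[0,b]$, with $\beta=v'(0)>1$. For $y>b$, the firm at $b$ may wait until $\tau_y$, so $v(b)\ge v(y)\psi(b)/\psi(y)$. Thus $v\le\beta\psi$ everywhere. Put
\[
\Theta(y)=\max_{[0,y]}(v-\id),\qquad H=\beta\psi-\id,\qquad D=Mv-\beta\psi=\Theta-H-\lambda .
\]
The function $Mv$ is Lipschitz, because $v$ is $C^1$ and $\Theta$ is eventually constant. The function $P_\Delta D=w-\beta\psi$ is non-positive and vanishes at $b$. So its derivative vanishes there too.

We check that $\{D>0\}$ is an interval. If $H$ were non-decreasing, then $D\le-\lambda$, which contradicts $P_\Delta D(b)=0$. So $1/\beta\in(z_*,1)$. Put $l_1=l(1/\beta)$ and $r_1=r(1/\beta)$. On $[0,l_1]$ the function $H$ increases, so $D\le-\lambda$. On $[l_1,r_1]$ it decreases, so $D$ increases. If $y>r_1$ and $D(y)>0$, then
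\[
\Theta(y)>H(y)\ge\max_{[r_1,y]}(v-\id).
\]
Hence $\Theta$ is constant on $[r_1,y]$, and $D\ge D(y)>0$ there. Thus $\{D>0\}$ is an interval, and Lemma~\ref{lem:sign} applies.

Since $v'(0)>1$, we have $\pi(y)>0$ for $y>0$. We claim that $(Mv)'(y)=v'(\pi(y))$ at every $y>0$ where $\Theta$ is differentiable. If $\pi(y)<y$, both sides equal one. If $\pi(y)=y$, then $\Theta$ touches $v-\id$ from above at $y$, and the claim follows again.

Let $R(x)=\E^x[e^{-\gamma\tau}]$ under $\nu^*$, and put $\delta=\beta R-v'$. For $x\in\Gamma$,
\[
R(x)=e^{-\gamma\Delta}\,\E^x[R(\pi(X^0_\Delta));\tau_0>\Delta]+\E^x[e^{-\gamma\tau_0};\tau_0<\Delta].
\]
Also $v'(x)=(P_\Delta Mv)'(x)$ and $(P_tMv)'(0)=\beta+(P_tD)'(0)$. Lemmas \ref{lem:derivative} and \ref{lem:sign} therefore give
\begin{equation}\label{eq:delta}
\delta(x)>e^{-\gamma\Delta}\,\E^x[\delta(\pi(X^0_\Delta));\tau_0>\Delta],\qquad x\in\Gamma .
\end{equation}
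The components of $(0,\infty)\setminus\Gamma$ are bounded. On each of them $(\A-\gamma)\delta=0$, and $\delta$ is continuous up to the end points. Moreover $\delta(0)=0$.

Let $I\le0$ be the infimum of $\delta$ over the bounded interval $[0,\sup\pi]$. By \eqref{eq:delta}, $\delta>e^{-\gamma\Delta}I$ on $\Gamma$. By the maximum principle, $\delta\ge e^{-\gamma\Delta}I$ everywhere. Hence $I=0$. Then $\delta(b)>0$, and so $\delta>0$ on $(0,b]$. This says that $R(x)>Z(x)\ge Z(x\wedge b_0)$ for $x\in(0,b]$. Remark~\ref{rem:neutral} completes the proof.
\end{proof}

\subsection{When Do the Hypotheses Hold?}
The next lemma shows that both propositions apply for all short delays, and that Proposition~\ref{prop:main} then describes the optimum over all strategies.

\begin{lemma}\label{lem:short}
In either model, for all small $\Delta>0$ there is a critical pair $0<a<b$ such that $b=\inf\Gamma$ and $\nu^*$ coincides with $\nu(a,b)$ when started in $(0,b]$. As $\Delta\downarrow0$, we have $(a,b,v'(0))\to(a_0,b_0,\beta_0)$.
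\end{lemma}

\begin{proof}
Put $\beta=\sup_{x>0}w(x)/\psi(x)$, so that $v\le\beta\psi$. An undelayed firm can imitate a delayed one, so $w\le v\le v_0\le\beta_0\psi$. Also $v\ge\beta(a_0,b_0)\psi$ on $[0,b_0]$, and $\beta(a_0,b_0)\to\beta_0$ as $\Delta\downarrow0$ by \eqref{eq:beta}. Hence $\beta\to\beta_0$ and $v(a_0)\to v_0(a_0)$.

We have $Mv_0(y)-\beta_0\psi(y)=-\lambda+\int_{a_0}^{y\vee a_0}(1-\beta_0Z)$. So $Mv_0/\psi$ attains its maximum $\beta_0$ only at $b_0$. It tends to $-\infty$ at zero and to $0$ at infinity. Given a small $\varepsilon>0$, we can thus choose $\delta>0$ such that $f=(Mv_0-(\beta_0-2\delta)\psi)^+$ vanishes for $|y-b_0|\ge\varepsilon/2$. Then $w\le(\beta_0-2\delta)\psi+P_\Delta f$. For $|x-b_0|\ge\varepsilon$, the strong Markov property gives
\[
\frac{P_\Delta f(x)}{\psi(x)}\le\max_\pm\ \sup_{t\le\Delta}\frac{P_tf(b_0\pm\varepsilon)}{\psi(b_0\pm\varepsilon)},
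\]
and the right side tends to zero with $\Delta$. So for small $\Delta$ we have $w/\psi\le\beta_0-\delta<\beta$ at all such $x$. The supremum $\beta$ is therefore attained, and its smallest maximizer $b$ tends to $b_0$. By \eqref{eq:bellman}, $v=\beta\psi$ on $[0,b]$ and $b=\inf\Gamma$.

The function $v_0-\id$ has its only maximum at $a_0$ and is constant beyond $b_0$. Since $v\le v_0$ and $v(a_0)\to v_0(a_0)$, the smallest maximizer $a$ of $v-\id$ tends to $a_0$. For small $\Delta$ we get $0<a<m<b$ and $\beta Z(a)=1$. So $v-\id$ increases strictly on $[0,a]$, and $\pi(y)=y\wedge a$. Thus $\nu^*=\nu(a,b)$ when started in $(0,b]$. The pair $(a,b)$ is then optimal among threshold strategies, and so it is critical.
\end{proof}

\begin{remark}
Some restriction is necessary. Under any strategy $\tau\ge\tau_0\wedge\Delta$. Hence $\liminf_{\Delta\to\infty}L_s^*(x)\ge\E^x\int_0^{\tau_0}e^{-st}dt>L^0_s(x)$. For fixed $x$ and $s$, a long enough delay does protect the firm.
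\end{remark}

\section{Short Delays}

We now show that the range of rates in Proposition~\ref{prop:main} cannot be extended upwards, and that the shape of the drift matters.

\begin{proposition}\label{prop:short}
In either model, let $s\ge0$ and $0<x<b_0$. Let $V$ solve $(\A-s)V=1$ with $V(0)=0$ and $V(a_0)=V(b_0)$. As $\Delta\downarrow0$,
\begin{equation}\label{eq:expansion}
L^*_s(x)-L_s^0(x)=\frac{\psi_s(x)}{\psi_s(b_0)-\psi_s(a_0)}\,C_s\,\Delta+o(\Delta),
\end{equation}
where
\[
C_s=\A V(b_0)-q(b_0)z_0\frac{V'(b_0)}{Z'(b_0)}+\omega\left(\frac{V'(b_0)}{Z'(b_0)}-\frac{V'(a_0)}{Z'(a_0)}\right),\qquad
\omega=\frac{\sigma^2(b_0)\,z_0\,Z'(b_0)}{2(\psi(b_0)-\psi(a_0))}>0 .
\]
\begin{enumerate}
\item[(i)] In Model \eqref{I}, $C_s$ has the sign of $s-\gamma$.
\item[(ii)] In Model \eqref{II}, if $\mu''(m)\ne0$, then for each $s$ and all sufficiently small $\lambda$ the constant $C_s$ has the sign of $\mu''(m)$.
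\end{enumerate}
\end{proposition}

\begin{proof}
Take $a,b$ from Lemma~\ref{lem:short}, and let $\beta=v'(0)$. On a fixed neighborhood of $b_0$ we have $Mv(y)=y+c$, where $c=\beta\psi(a)-a-\lambda$. By local parabolic regularity, $P_tMv$ is smooth near $b_0$ up to $t=0$, with bounds that are uniform in small $\Delta$. The equations $w(b)=\beta\psi(b)$ and $w'(b)=\beta Z(b)$ therefore become
\[
\beta\psi(b)=b+c+\big(\mu(b)-\alpha(b+c)\big)\Delta+O(\Delta^2),\qquad \beta Z(b)=1-q(b)\Delta+O(\Delta^2).
\]
The second gives $b-r(1/\beta)=O(\Delta)$. Since $a=l(1/\beta)$, it follows that
\[
b+c-\beta\psi(b)=\int_a^b(1-\beta Z)-\lambda=G(\beta)-G(\beta_0)+O(\Delta^2).
\]
The first now gives
\[
G(\beta)-G(\beta_0)=\big(\alpha v_0(b_0)-\mu(b_0)\big)\Delta+o(\Delta)=\tfrac12\sigma^2(b_0)\beta_0Z'(b_0)\Delta+o(\Delta).
\]
Since $G'(\beta_0)=-(\psi(b_0)-\psi(a_0))$, we obtain
\[
Z(a)=z_0+\omega\Delta+o(\Delta),\qquad Z(b)=z_0+\big(\omega-q(b_0)z_0\big)\Delta+o(\Delta).
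\]
As $\p^b(\tau_a\le\Delta)=o(\Delta)$, Dynkin's formula gives
\[
KV=V(b)-V(a)+\A V(b_0)\Delta+o(\Delta)=C_s\Delta+o(\Delta).
\]
Now \eqref{eq:expansion} follows from \eqref{eq:L}, because $L_s^0=-V$ on $[0,b_0]$.

(i) Let $\Phi=V\circ r$ and $g=V\circ l-V\circ r$. Then $\A V(b_0)=\frac12\sigma^2Z'(b_0)^2\Phi''(z_0)+\gamma z_0\Phi'(z_0)$, so
\[
C_s=\tfrac12\sigma^2Z'(b_0)^2\,\Phi''(z_0)-\omega\,g'(z_0).
\]
If $s=\gamma$, then $\Phi$ is affine and $g=0$, so $C_\gamma=0$. Otherwise Lemma~\ref{lem:geometry} with $z_1=z_0$ gives $\eta\Phi''(z_0)<0$ and $\eta g'(z_0)\ge0$. Hence $\eta C_s<0$.

(ii) As $\lambda\downarrow0$, both $a_0$ and $b_0$ tend to $m$. The function $V$ converges locally, with all derivatives, to the solution with $V'(m)=0$. The limit of $U=\A V=1+sV$ solves $(\A-s)U=0$ with $U(0)=1$ and $U'(m)=0$, so it is positive at $m$.

Put $h=(b_0-a_0)/2$ and $S=\sigma^2/2$. Functions written without an argument are evaluated at the midpoint $\bar m=(a_0+b_0)/2$. For $f\in\{V,Z\}$ we have $f(a_0)=f(b_0)$. Taylor's formula gives $f'=O(h^2)$ and
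\[
f'(\bar m\pm h)=\pm hf''+\tfrac13h^2f'''+O(h^3).
\]
The differential equations for $V$ and $Z$ give, up to errors $O(h^2)$,
\[
SV''=U,\qquad SZ''=qz_0,\qquad \frac{V'''}{V''}=-\frac{S'+\mu}{S},\qquad\frac{Z'''}{Z''}=\frac{q'}q-\frac{2S'+\mu}{S}.
\]
With $E=S'/S-q'/q$, it follows that
\[
\frac{V'}{Z'}(\bar m\pm h)=\frac{U}{qz_0}\Big(1\pm\frac{hE}3\Big)+O(h^2),\qquad\omega=\frac{qz_0}2+O(h),\qquad \A V(b_0)=U+O(h^2).
\]
Therefore
\[
C_s=U-U\Big(1+\frac{hq'}q+\frac{hE}3\Big)+\frac{UhE}3+O(h^2)=\frac{U\mu''}{q}\,h+O(h^2).\qedhere
\]
\end{proof}

\begin{remark}
If the thresholds were frozen at $(a_0,b_0)$, the same proof would give \eqref{eq:expansion} with $\A V(b_0)>0$ in place of $C_s$. So a short delay protects a firm that does not react to it, at every rate $s$. The other terms in $C_s$ are the shareholders' response.
\end{remark}

\section{A Numerical Example}

Consider the Brownian example of \cite{BE}, in which $(\mu_0,\sigma^2,\alpha,\lambda)=(0.3,\,2,\,0.15,\,0.1)$. The thresholds reported there are $(0.850,2.895)$ for $\Delta=0$ and $(0.755,2.719)$ for $\Delta=0.25$. For this illustration only, we use these thresholds and neglect the event that the firm is ruined during a waiting period or ends it below $a$. That event has probability about $0.002$ or less. Formula \eqref{eq:L} then gives
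\[
\E^x[\tau]\approx\frac{b-a+0.3\Delta}{0.3}\cdot\frac{1-e^{-0.3x}}{e^{-0.3a}-e^{-0.3b}}-\frac{x}{0.3}.
\]
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $\Delta$ & $a$ & $b$ & $\E^1[\tau]$\\
\hline
No delay & $0$ & $0.850$ & $2.895$ & $1.64$\\
Delay, thresholds frozen & $0.25$ & $0.850$ & $2.895$ & $1.82$\\
Delay, thresholds re-optimized & $0.25$ & $0.755$ & $2.719$ & $1.63$\\
\hline
\end{tabular}
\end{center}
\smallskip
A regulator who ignores the shareholders' response would expect the firm to live about $11\%$ longer. The response removes the whole gain and leaves a small loss. Here $C_0\approx-0.05$, so \eqref{eq:expansion} predicts a change of about $-0.009$, in agreement with the table.

\section{Conclusion}

In the Brownian and Ornstein--Uhlenbeck model \eqref{I}, shareholders more than offset a dividend delay whenever their best thresholds satisfy $0<a<b$. A firm that starts below the trigger then fails sooner on average, and a coupon paid until ruin loses value at every discount rate up to $\alpha+\rho$. A short delay helps a creditor who discounts faster than that. In Model \eqref{II} with small frictions, it also helps when the drift has positive second derivative at the frictionless barrier. Our results do not cover the square-root and geometric models of \cite{BE}, firms that liquidate at their first payment, or shareholders who bear a bankruptcy penalty.

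\end{document}
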